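\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{dsfont}
\usepackage{stmaryrd}
\usepackage{url}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}

\newcommand{\TV}{\mathbb V}
\newcommand{\KL}{\mathbb D}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mm}{\mathbf m}
\newcommand{\ww}{\mathbf w}
\newcommand{\xx}{\mathbf x}
\newcommand{\yy}{\mathbf y}
\newcommand{\zz}{\mathbf z}
\newcommand{\on}{^{\otimes n}}
\newcommand{\Rs}{\mathcal R^{\star}}

\title{The Remote Strong Coordination and Reliable Communication Region Below Capacity,\\ with an Exponential Strong Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
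An i.i.d.\ message is sent over a discrete memoryless channel, and the message and the signal of an outside observer must follow a prescribed i.i.d.\ law. When the message entropy is below the capacity of the decoder's channel, we determine the region of target laws, common randomness rates and encoder randomness rates, for all tolerances below one on the two errors. This corrects and extends the main theorem of Cervia, Oechtering and Skoglund. We also prove an exponential strong converse with a single-letter exponent. For conditionally independent channel outputs and deterministic decoders, this exponent is exact under a joint total variation criterion. Finally, we find the region when the errors must vanish for every message, provided that the logarithm of the message alphabet size is below capacity.
\end{abstract}

\section{Introduction}

Strong coordination~\cite{cuff2010} asks that the signals of a network be close in total variation to a prescribed i.i.d.\ law. Cervia, Oechtering and Skoglund~\cite{cos} combined it with reliable communication over a noisy channel. In their model, an encoder and a decoder share common randomness. The decoder has to recover an i.i.d.\ message $M^n$, while the output $Z^n$ of a third agent, Eve, has to look like the output of a prescribed memoryless channel with input $M^n$.

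A single-letter region for this problem is stated in~\cite[Theorem~1]{cos}. That region is not correct: it contains points at which a message is hidden, without any key, from an observer who sees exactly what the decoder sees (Example~\ref{ex: counter}). To our knowledge, the true region has been determined only under secrecy constraints, where $Z^n$ is to be independent of the message.

In this paper we solve the problem for finite alphabets, for every target law and with no ordering between the two channels. We also limit the rate of the encoder's private randomness. The results are the following.
\begin{itemize}
\item If the message entropy is below the capacity of the decoder's channel, we find the region for all tolerances $\varepsilon,\delta\in[0,1)$ on the decoding and coordination errors. It depends only on whether $\varepsilon+\delta<1$ (Theorem~\ref{th: region}).
\item Outside the single-letter region for $\varepsilon+\delta<1$, the two errors of every code sum to at least $1-2^{-nE}$, with a single-letter $E>0$. If the channel outputs are conditionally independent given the input and the decoder is deterministic, $E$ is the exact strong converse exponent for the joint total variation criterion (Theorem~\ref{th: exponent}).
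\item If the logarithm of the message alphabet size is below capacity and $\varepsilon+\delta<1$, we find the region when both tolerances apply to every message (Theorem~\ref{th: max}).
\end{itemize}
Two cases are left open, and for them we prove only converse bounds: a message entropy exactly equal to capacity, and the exact exponent for conditionally dependent outputs.

Section~\ref{sec: notation} fixes the notation. Section~\ref{sec: model} contains the model, the results and a comparison with earlier work. Section~\ref{sec: ach} proves achievability and Section~\ref{sec: conv} proves the converses.

\section{Notation}\label{sec: notation}

All alphabets are finite, and logarithms are in base $2$. We write $\llbracket 1,N\rrbracket=\{1,\dots,N\}$, $[u]^+=\max\{u,0\}$, $X^t=(X_1,\dots,X_t)$ and $X_t^n=(X_t,\dots,X_n)$. Bold letters denote sequences of length $n$, and the \emph{type} of a sequence is its empirical distribution. The $n$-fold product of a distribution or a kernel $P$ is $P\on$. The total variation distance is
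\[
\TV(P,Q)=\tfrac12\sum|P-Q|=1-\sum\min\{P,Q\}.
\]
The relative entropy is $\KL(Q\|P)$, and $\KL(Q_{B|A}\|P_{B|A}|Q)$ is its conditional version, averaged over $Q_A$. The binary entropy function is $h$.

\section{System Model and Main Results}\label{sec: model}

\subsection{System Model}

The message $M^n$ is i.i.d.\ with a law $\bar P_M$ of full support on $\mathcal M=\llbracket 1,K\rrbracket$, and its rate is $R_M\coloneqq H(\bar P_M)$. The memoryless channel $\bar P_{YZ|X}$ delivers $Y^n$ to the decoder and $Z^n$ to Eve. The capacity of the decoder's channel is $I_{\max}\coloneqq\max_{P_X}I(X;Y)$. The target is a kernel $\bar P_{Z|M}$, and $\bar P_{MZ}\coloneqq\bar P_M\bar P_{Z|M}$.

\begin{defi}
Let $R_C\in[0,\infty)$ and $R_L\in[0,\infty]$. An $(n,R_C,R_L)$ \emph{code} consists of common randomness $C$, uniform on at most $2^{nR_C}$ values, local randomness $L$, with any law on a finite set of at most $2^{nR_L}$ values, and deterministic maps
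\[
X^n=f_n(M^n,C,L),\qquad \hat M^n=g_n(Y^n,C).
\]
The variables $M^n$, $C$ and $L$ are independent.
\end{defi}

The value $R_L=0$ gives deterministic encoders, and $R_L=\infty$ gives all stochastic encoders. The model of~\cite{cos} is the case of uniform $\bar P_M$ and $R_L=\infty$. For a message $\mm$, let
\begin{align*}
e(\mm)&\coloneqq\PP\{\hat M^n\neq\mm\mid M^n=\mm\},\\
v(\mm)&\coloneqq\TV\big(P_{Z^n|M^n=\mm},\bar P_{Z|M}\on(\cdot|\mm)\big).
\end{align*}
Their averages over $M^n$ are $e_n=\PP\{\hat M^n\ne M^n\}$ and $v_n=\TV(P_{M^nZ^n},\bar P_{MZ}\on)$.

\begin{defi}
Let $\varepsilon,\delta\in[0,1)$. A triple $(\bar P_{Z|M},R_C,R_L)$ is $(\varepsilon,\delta)$-\emph{achievable} if some sequence of $(n,R_C,R_L)$ codes has
\[
\limsup_{n\to\infty}e_n\le\varepsilon,\qquad\limsup_{n\to\infty}v_n\le\delta.
\]
The region $\mathcal R_{\varepsilon,\delta}$ is the closure of the set of such triples. The region $\mathcal R^{\max}_{\varepsilon,\delta}$ is defined in the same way, with $\max_{\mm}e(\mm)$ and $\max_{\mm}v(\mm)$ in place of $e_n$ and $v_n$.
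\end{defi}

The two requirements can also be measured jointly. Let
\begin{align}
A(\mm,\zz)&\coloneqq\PP\{M^n=\hat M^n=\mm,\ Z^n=\zz\},\nonumber\\
s_n&\coloneqq\sum_{\mm,\zz}\min\{A(\mm,\zz),\bar P_{MZ}\on(\mm,\zz)\}.\label{eq: sn}
\end{align}
Then $1-s_n$ is the total variation distance between the law of $(M^n,\hat M^n,Z^n)$ and the ideal law, under which $\hat M^n=M^n$ and $(M^n,Z^n)\sim\bar P_{MZ}\on$. Since $P_{M^nZ^n}-A$ is nonnegative and has mass $e_n$,
\begin{equation}\label{eq: s vs ev}
s_n\ge1-e_n-v_n.
\end{equation}

\begin{rem}
Randomizing the decoder does not change $v_n$ and cannot lower the minimum of $e_n$. Theorems~\ref{th: region} and~\ref{th: max}, whose converses use only these averages, therefore hold for stochastic decoders too. The statements about $s_n$ are for deterministic decoders.
\end{rem}

\subsection{Main Results}

\subsubsection{General case}
Call a kernel $P_{WX|M}$ \emph{admissible} if
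\[
\sum\nolimits_xP_{X|M}(x|m)\bar P_{Z|X}(z|x)=\bar P_{Z|M}(z|m)\quad\text{for all }m,z.
\]
For a distribution $\pi$ on $\mathcal M$, let $\Rs(\pi)$ be the set of triples $(\bar P_{Z|M},R_C,R_L)$ for which some admissible kernel with $|\mathcal W|\le|\mathcal X|+2$ satisfies, under $\pi P_{WX|M}\bar P_{YZ|X}$,
\begin{subequations}\label{eq: region}
\begin{align}
H(M)&\le I(MW;Y),\label{eq: reg a}\\
R_C&\ge H(M)+I(W;Z|M)-I(MW;Y),\label{eq: reg b}\\
R_C+R_L&\ge I(X;Z|M).\label{eq: reg c}
\end{align}
\end{subequations}
Let $\mathcal R^\circ(\pi)$ be defined by~\eqref{eq: reg c} alone. Both sets are closed, because the kernels range over a compact set and all the quantities involved are continuous.

\begin{theo}\label{th: region}
For every channel $\bar P_{YZ|X}$ with $R_M<I_{\max}$ and all $\varepsilon,\delta\in[0,1)$,
\[
\mathcal R_{\varepsilon,\delta}=
\begin{cases}
\Rs(\bar P_M)&\text{if }\varepsilon+\delta<1,\\
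\mathcal R^\circ(\bar P_M)&\text{if }\varepsilon+\delta\ge1.
\end{cases}
\]
The inclusion of the left side in the right side holds without the assumption $R_M<I_{\max}$.
\end{theo}

If $R_M>I_{\max}$, then $\Rs(\bar P_M)$ is empty by~\eqref{eq: reg a}. Condition~\eqref{eq: reg b} has a simple reading. Hiding the codebook of $W$ from Eve takes randomness of rate $I(W;Z|M)$. The decoder can learn a part $I(MW;Y)-H(M)$ of it through the channel, and the rest must be shared in advance.

\begin{rem}\label{rem: closure}
The achievability proof does not perturb $R_L$, so the closure may be taken at fixed $R_L$. The region asked for in~\cite{cos} is thus given by~\eqref{eq: reg a} and~\eqref{eq: reg b}, for $\log K<I_{\max}$. If some admissible kernel has $I(X;Y)>R_M$, the target need not be perturbed either.
\end{rem}

\begin{exa}\label{ex: counter}
The rate conditions in~\cite[Theorem~1]{cos} are $R_M\le\max_{P_X}\min\{I(X;Y),H(XW|Z)\}$ and $R_C\ge I(W;Z)-I(W;Y)$, for some $W-X-YZ$. Let $Y=Z=X\in\llbracket1,4\rrbracket$, let $M$ be a fair bit, and let both rows of $\bar P_{Z|M}$ be uniform. With $W$ and $X$ independent and uniform on four letters, these conditions allow $R_C=0$. However, when $Y=Z$, condition~\eqref{eq: reg b} reads $R_C\ge H(M|Z)$ for every $W$. Here it gives $R_C\ge1$, in agreement with Shannon's bound on the key rate~\cite{shannon}.

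The discrepancy comes from the elimination of the binning rate $R_F$ in~\cite{cos}. The constraints $R_C+R_F>H(XW|Y)$ and $R_F+R_M<H(XW|Z)$ used there imply $R_C>R_M+H(XW|Y)-H(XW|Z)$, and this bound is missing from the stated region.
\end{exa}

\subsubsection{Strong converse exponent}
For a distribution $Q$ of $(M,W,X,Y,Z)$, with all information quantities computed under $Q$, define
\begin{align*}
a&\coloneqq\KL(Q_M\|\bar P_M)+\KL(Q_{Y|MWX}\|\bar P_{Y|X}|Q)\\
&\qquad+\KL(Q_{Z|MWX}\|\bar P_{Z|X}|Q),\\
b&\coloneqq\KL(Q_{MZ}\|\bar P_{MZ}),\\
r&\coloneqq[H(M)-I(MW;Y)]^+,\\
\rho_1&\coloneqq H(M)+I(W;Z|M)-I(MW;Y),\\
\rho_2&\coloneqq r+I(WX;Z|M)-R_L,
\end{align*}
and $\rho\coloneqq\max\{\rho_1,\rho_2\}$. Let
\begin{align}
\Phi(Q)&\coloneqq\max\big\{a+r,\ b+[\rho-R_C]^+\big\},\nonumber\\
E&\coloneqq\min\nolimits_Q\Phi(Q)\in[0,\infty],\label{eq: E}
\end{align}
where the minimum is over all $Q$ with $|\mathcal W|\le|\mathcal X||\mathcal Y||\mathcal Z|+4$.

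\begin{theo}\label{th: exponent}
Fix any source, channel and triple $(\bar P_{Z|M},R_C,R_L)$.
\begin{enumerate}
\item[(i)] $E=0$ if and only if the triple lies in $\Rs(\bar P_M)$.
\item[(ii)] Every $(n,R_C,R_L)$ code satisfies
\[
e_n+v_n\ge1-2^{-nE}\quad\text{and}\quad s_n\le2^{-nE/2}.
\]
\item[(iii)] If $\bar P_{YZ|X}=\bar P_{Y|X}\bar P_{Z|X}$, every such code satisfies $s_n\le2^{-nE}$, and the supremum $s_n^\star$ of $s_n$ over these codes satisfies
\[
\lim_{n\to\infty}-\frac1n\log s_n^\star=E.
\]
\end{enumerate}
\end{theo}

\subsubsection{Guarantees for every message}

\begin{theo}\label{th: max}
If $\log K<I_{\max}$ and $\varepsilon+\delta<1$, then
\[
\mathcal R^{\max}_{\varepsilon,\delta}=\bigcap\nolimits_\pi\Rs(\pi),
\]
where $\pi$ ranges over the distributions of full support on $\mathcal M$.
\end{theo}

\begin{exa}
The uniform $\pi$ need not be the worst one. Take the channel of Example~\ref{ex: counter}, $K=2$ and $R_L=\infty$. Let the rows of $\bar P_{Z|M}$ be uniform on $\{1,2\}$ and on $\llbracket1,4\rrbracket$. The choice $W=X$ satisfies~\eqref{eq: reg a}, so the least $R_C$ in $\Rs(\pi)$ is $H(M|Z)=(1-p)\,h\big(p/(1-p)\big)$, with $p=\pi(2)/2$. This is $\frac34h(\frac13)\approx0.689$ for uniform $\pi$, while its maximum is $\log\frac{1+\sqrt5}{2}\approx0.694$.
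\end{exa}

\begin{rem}
Definition~1 of~\cite{cos} can also be read as asking for $\max_{\mm}v(\mm)\to0$ and $e_n\to0$. For $R_L=\infty$ this gives the same region as $v_n,e_n\to0$. Indeed, the messages with $v(\mm)>\sqrt{v_n}$ have probability at most $\sqrt{v_n}$. For them the encoder can draw $X^n$ memorylessly from an admissible kernel, which makes $v(\mm)=0$.
\end{rem}

\subsubsection*{Related work}
The closest result is due to Cervia, Bassi and Skoglund~\cite{cbs}. The achievability of the strict forms of~\eqref{eq: reg a} and~\eqref{eq: reg b}, for $R_L=\infty$, can be read off from an intermediate step in~\cite[Section~IV-A]{cbs}, by letting the auxiliary variable contain the source. The converse in~\cite{cbs} is for a secrecy constraint and a more capable decoder. Our converse needs neither assumption.

If the target does not depend on $m$, conditions~\eqref{eq: reg a} and~\eqref{eq: reg b} become $R_M\le\min\{I(U;Y),R_C+I(U;Y)-I(U;Z)\}$ with $U=(M,W)$. Such expressions are known from effective secrecy~\cite{hou} and from the wiretap channel with a key~\cite{kang}. Control of the type of $Z^n$ is treated in~\cite{blasco}. Wiretap coding with limited encoder randomness is studied in~\cite{bk,wo}, and we follow~\cite{wo} in replacing the prefix channel by a second codebook layer.

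The threshold $\varepsilon+\delta=1$ is known for wiretap channels~\cite{htw,gw,tw}. Our converse uses the change of measure method of~\cite{ge,tw}, which has given exact exponents for source coding with side information~\cite{takeuchi,watanabe}. For general quantum wiretap channels, a regularized strong converse exponent under a joint fidelity criterion is given in~\cite{cht}; there, Eve's law is not prescribed and the encoder's randomness is not limited. Strong converse exponents for soft covering alone are studied in~\cite{lqz}.

\section{Achievability}\label{sec: ach}

The proofs are organized around one random code.
\begin{enumerate}
\item We analyze the code for each message, over a test channel that may differ from the true one.
\item For Theorem~\ref{th: region}, the test channel is the true channel.
\item For Theorem~\ref{th: exponent}, it comes from a minimizer of~\eqref{eq: E}, and we pay for the change of measure, as in~\cite{dk}.
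\item For Theorem~\ref{th: max}, we combine finitely many such codes. Concentration then handles all messages at once, in the spirit of~\cite{gcp}.
\end{enumerate}

Note that $r\le[\rho_1]^+$ for every $Q$. If $R_L\ge\log|\mathcal Z|$, then $\rho_2\le r$ and~\eqref{eq: reg c} always holds. Lowering $R_L$ to $\log|\mathcal Z|$ therefore affects neither $E$ nor membership in $\Rs(\pi)$ and $\mathcal R^\circ(\pi)$. We assume in this section that $R_L$ is finite. We will need the following inequality.

\begin{lem}[McDiarmid~\cite{mcd}]\label{lem: mcd}
Let $G$ be a function of $N$ independent variables that changes by at most $1/N$ when one variable changes. Then $\PP\{G\ge\EE G+t\}\le\exp(-2Nt^2)$ for $t>0$.
\end{lem}

\subsection{The Random Code}\label{ssec: code}

Fix a kernel $Q_{WXYZ|M}$, a distribution $Q_M$, not necessarily of full support, and rates $R_0,R_1,R_2,R_J\ge0$ such that, under $Q=Q_MQ_{WXYZ|M}$,
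\begin{subequations}\label{eq: rates}
\begin{align}
R_1-R_J&<I(MW;Y)-H(M),\\
R_0+R_1&>I(W;Z|M),\\
R_0+R_1+R_2&>I(WX;Z|M).
\end{align}
\end{subequations}
Choose $\eta>0$ so that each gap exceeds $3\eta$, and let $N_i\coloneqq2^{\lfloor nR_i\rfloor}$ for $i\in\{0,1,2,J\}$.

\paragraph{Codebook}
Independently for each $\mm\in\mathcal M^n$ and $c\in\llbracket1,N_0\rrbracket$, draw
\begin{itemize}
\item $N_1$ independent words $W^n(\mm,c,\ell_1)$ from $Q_{W|M}\on(\cdot|\mm)$;
\item for each $\ell_1$, $N_2$ conditionally independent words $X^n(\mm,c,\ell_1,\ell_2)$ from $Q_{X|MW}\on(\cdot|\mm,W^n(\mm,c,\ell_1))$;
\item an independent bin $\varphi(\mm,c)$, uniform on $\llbracket1,N_J\rrbracket$.
\end{itemize}

\paragraph{Encoder and test channel}
With $C$ and $L=(L_1,L_2)$ uniform, the encoder sends $X^n(M^n,C,L_1,L_2)$. The \emph{test channel} produces $(Y^n,Z^n)$ by applying $Q_{YZ|MWX}\on$ to the message and the two selected words.

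\paragraph{Decoder}
Define the strictly positive kernel
\[
B(m,w|y)\coloneqq2^{-\eta}Q_{MW|Y}(m,w|y)+\frac{1-2^{-\eta}}{K|\mathcal W|},
\]
where $Q_{MW|Y}(\cdot|y)$ is any distribution if $Q_Y(y)=0$. Given $(\yy,c)$, call $\mm$ a \emph{candidate} if some $\ww=W^n(\mm,c,\ell_1)$ satisfies
\begin{equation}\label{eq: test}
B\on(\mm,\ww|\yy)\ge2^{n\eta}\frac{N_1}{N_J}\,Q_{W|M}\on(\ww|\mm).
\end{equation}
Given also a bin index $j$, the decoder outputs the candidate with $\varphi(\mm,c)=j$ if there is exactly one, and a fixed message otherwise.

\begin{lem}\label{lem: code}
There are an open neighborhood $\mathcal N$ of $Q_M$ in the simplex and a sequence $\xi_n\to0$ such that the following hold on average over the codebook.
\begin{enumerate}
\item[(i)] For every fixed $(\yy,c,j)$, the number of candidates in bin $j$ is at most $2^{-n\eta}$.
\item[(ii)] If a message $\mm$ with type in $\mathcal N$ is sent over the test channel, it fails to be a candidate with probability at most $\xi_n$.
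\item[(iii)] For such a message, the total variation distance between $Q_{Z|M}\on(\cdot|\mm)$ and the law of $Z^n$ given the codebook is at most $\xi_n$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The expected number in (i) is at most
\[
\frac{N_1}{N_J}\sum_{\mm,\ww}Q_{W|M}\on(\ww|\mm)\,\mathds1\{\text{\eqref{eq: test} holds}\},
\]
which is at most $2^{-n\eta}\sum_{\mm,\ww}B\on(\mm,\ww|\yy)=2^{-n\eta}$.

Now fix $\mm$. On average over the codebook, the selected words and the outputs have law $Q_{WXYZ|M}\on(\cdot|\mm)$. Consider
\begin{align*}
\Lambda_0&=\sum\nolimits_t\log\frac{B(m_t,W_t|Y_t)}{Q(W_t|m_t)},\\
\Lambda_1&=\sum\nolimits_t\log\frac{Q(Z_t|m_t,W_t)}{Q(Z_t|m_t)},\\
\Lambda_2&=\sum\nolimits_t\log\frac{Q(Z_t|m_t,W_t,X_t)}{Q(Z_t|m_t)}.
\end{align*}
Each is a sum of independent terms, almost surely bounded by a constant. The means $\lambda_i=\EE\Lambda_i/n$ are linear functions of the type of $\mm$. At $Q_M$ these functions satisfy $\lambda_0\ge I(MW;Y)-H(M)-\eta$, $\lambda_1=I(W;Z|M)$ and $\lambda_2=I(WX;Z|M)$. Hence $Q_M$ lies in the open set $\mathcal N$ on which
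\begin{gather*}
\lambda_0>R_1-R_J+2\eta,\qquad\lambda_1<R_0+R_1-2\eta,\\
\lambda_2<R_0+R_1+R_2-2\eta.
\end{gather*}
By Chebyshev's inequality, uniformly over types in $\mathcal N$, the inequalities
\begin{subequations}
\begin{align}
\Lambda_0&\ge\log(N_1/N_J)+n\eta,\label{eq: L0}\\
\Lambda_1&\le\log(N_0N_1)-n\eta,\label{eq: L1}\\
\Lambda_2&\le\log(N_0N_1N_2)-n\eta\label{eq: L2}
\end{align}
\end{subequations}
all hold except with probability at most $p_n=O(1/n)$. Since~\eqref{eq: L0} is~\eqref{eq: test} for the selected word, this proves (ii) with any $\xi_n\ge p_n$.

Part (iii) is the two-layer soft covering argument of~\cite{cuff2013}, which we give for completeness. Write $q(\zz)=Q_{Z|M}\on(\zz|\mm)$. Let $\phi(\zz|\ww,\xx)$ equal $Q_{Z|MWX}\on(\zz|\mm,\ww,\xx)$ if~\eqref{eq: L1} and~\eqref{eq: L2} hold, and $0$ otherwise. Let $\Gamma(\zz)$ be the average of $\phi$ over the $N_0N_1N_2$ pairs of words attached to $\mm$. For one random pair $(W^n,X^n)$ we have $\EE\phi\le q(\zz)$, and
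\begin{align*}
\EE[\phi|W^n]&\le N_0N_12^{-n\eta}q(\zz),\\
\phi&\le N_0N_1N_22^{-n\eta}q(\zz).
\end{align*}
The $N_0N_1$ clouds are independent, so the law of total variance gives
\[
\operatorname{Var}\Gamma(\zz)\le\frac{\EE\big[\EE[\phi|W^n]^2\big]}{N_0N_1}+\frac{\EE[\phi^2]}{N_0N_1N_2}\le2^{1-n\eta}q(\zz)^2.
\]
Thus $\EE\sum_{\zz}|\Gamma-\EE\Gamma|\le2^{(1-n\eta)/2}$. The law of $Z^n$ given the codebook dominates $\Gamma$, and the difference has expected mass at most $p_n$. Likewise, $q-\EE\Gamma$ is nonnegative with mass at most $p_n$. The triangle inequality gives (iii) with $\xi_n=p_n+2^{-n\eta/2}$.
\end{IEEEproof}

Suppose that $\mm$ has type in $\mathcal N$, that it is sent over the test channel, and that the decoder is given the true bin $\varphi(\mm,C)$. The words and bins of the other messages are independent of $(Y^n,C,\varphi(\mm,C))$. By (i) and (ii), on average over the codebook,
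\begin{equation}\label{eq: error}
\PP\{\hat M^n\ne\mm\mid M^n=\mm\}\le\xi_n+2^{-n\eta}.
\end{equation}

\subsection{Achievability Proof of Theorem~\ref{th: region}}\label{ssec: ach1}

\subsubsection{Making the inequalities strict}
Let an admissible $P_{WX|M}$ with $|\mathcal W|\le|\mathcal X|+2$ satisfy~\eqref{eq: region} for a distribution $\pi$ with $H(\pi)<I_{\max}$. Let $P_X^*$ achieve $I_{\max}$, and let $P_Z^*$ be the law it induces at Eve. For $\theta\in(0,1)$, define a kernel $P^\theta_{WX|M}$ whose auxiliary alphabet is the disjoint union of $\mathcal W$ and $\mathcal X$. With probability $1-\theta$, independently of $M$, it uses $P_{WX|M}$. Otherwise it draws $X\sim P_X^*$ and sets $W=X$. This kernel is admissible for
\[
\bar P^\theta_{Z|M}\coloneqq(1-\theta)\bar P_{Z|M}+\theta P_Z^*.
\]
The choice between the two branches is a function of $W$. Conditioning on it gives, for the new kernel,
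\begin{equation}\label{eq: strict}
I(MW;Y)\ge(1-\theta)H(\pi)+\theta I_{\max}>H(\pi).
\end{equation}
Fix $\gamma>0$ and put $R_0=R_C+\gamma$. Entropy is uniformly continuous on a fixed alphabet. Hence, for all $\theta$ below a threshold that depends on neither $\pi$ nor $P_{WX|M}$, the new kernel satisfies~\eqref{eq: reg b} and~\eqref{eq: reg c} strictly with $R_0$ in place of $R_C$.

\subsubsection{Rate conditions}
Let $Q=\pi P^\theta_{WX|M}\bar P_{YZ|X}$, so that the test channel is the true channel and $I(W;Z|M)\le I(WX;Z|M)=I(X;Z|M)$. Consider the open interval
\[
\big(I(W;Z|M)-R_0,\ I(MW;Y)-H(M)\big).
\]
It is nonempty by the strict form of~\eqref{eq: reg b}. Its left end is below $R_L$ by the strict form of~\eqref{eq: reg c}, and its right end is positive by~\eqref{eq: strict}. It therefore contains some $R_1\in[0,R_L]$. With $R_2=R_L-R_1$ and $R_J=0$, conditions~\eqref{eq: rates} hold. There is only one bin, so the decoder needs no bin index.

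\subsubsection{The case $\varepsilon+\delta<1$}
Apply the two steps above with $\pi=\bar P_M$. The type of $M^n$ lies in $\mathcal N$ with probability tending to one. By~\eqref{eq: error} and Lemma~\ref{lem: code}(iii), some sequence of codebooks has $e_n+v_n\to0$ for the target $\bar P^\theta_{Z|M}$. Thus $(\bar P^\theta_{Z|M},R_C+\gamma,R_L)$ is $(0,0)$-achievable. Letting $\theta\to0$ and then $\gamma\to0$ gives $\Rs(\bar P_M)\subseteq\mathcal R_{\varepsilon,\delta}$.

If an admissible $P_{X|M}$ has $I(X;Y)>R_M$, it can replace $P_X^*$ in the first step. The target is then unchanged, as claimed in Remark~\ref{rem: closure}.

\subsubsection{The case $\varepsilon+\delta\ge1$}
Take an admissible kernel that satisfies~\eqref{eq: reg c}, with $W$ constant. Conditions~\eqref{eq: rates} hold with $R_0=R_C+\gamma$, $R_1=0$, $R_2=R_L$ and $R_J=\log K+1$. By Lemma~\ref{lem: code}(iii), there is an encoder with $v_n\to0$; we pair it with any decoder. Since $R_M<I_{\max}$, Shannon's source--channel coding theorem gives a second, deterministic code with $e_n\to0$.

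Use $\lceil\log n\rceil$ further common bits to select the first code with probability tending to $\varepsilon$, and the second otherwise. Then $\limsup e_n\le\varepsilon$, and $\limsup v_n\le1-\varepsilon\le\delta$ by convexity of $\TV$. The rate of common randomness is eventually below $R_C+2\gamma$, and $\gamma$ is arbitrary.

\subsection{Achievability Proof of Theorem~\ref{th: exponent}}

Assume $\bar P_{YZ|X}=\bar P_{Y|X}\bar P_{Z|X}$. We show that $\limsup-\frac1n\log s_n^\star\le E$, and we may assume $E<\infty$. Let $Q$ attain~\eqref{eq: E}; Lemma~\ref{lem: phi} below shows that a minimizer exists. As $\Phi$ depends only on $Q_{MWXY}$ and $Q_{MWXZ}$, we may take $Q_{YZ|MWX}=Q_{Y|MWX}Q_{Z|MWX}$. The kernel $Q_{WXYZ|M}$ is extended arbitrarily outside the support of $Q_M$.

\subsubsection{Rate conditions}
Fix $\gamma>0$ and let
\begin{align*}
R_1&=\min\{R_L,[I(MW;Y)-H(M)]^+\},\\
R_2&=R_L-R_1,\qquad R_J=r+\gamma,\\
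R_0&=\gamma+\max\{0,\ I(W;Z|M)-R_1,\\
&\hspace{24mm}I(WX;Z|M)-R_L\}.
\end{align*}
These rates satisfy~\eqref{eq: rates}. Add $r$ to each of the three terms in the last maximum. The first becomes $r\le[\rho_1]^+$, and the third becomes $\rho_2$. The second is at most $\rho_2$ if $R_1=R_L$, and equals $\rho_1$ otherwise. Hence
\begin{equation}\label{eq: total cr}
R_0+R_J\le[\rho]^++2\gamma.
\end{equation}

\subsubsection{The code on the test channel}
Draw $M^n\sim Q_M\on$, use the test channel, and give the decoder the true bin. Let $\mathcal B$ be the event that $\hat M^n=M^n$ and that, at the realized sequences,
\begin{align}
\frac{Q_M\on\,Q_{Y|MWX}\on\,Q_{Z|MWX}\on}{\bar P_M\on\,\bar P_{Y|X}\on\,\bar P_{Z|X}\on}&\le2^{n(a+\gamma)},\label{eq: lr1}\\
Q_{MZ}\on\big/\bar P_{MZ}\on&\le2^{n(b+\gamma)}.\label{eq: lr2}
\end{align}
On average over the codebook, $(M^n,W^n,X^n,Y^n,Z^n)$ has law $Q\on$. By the law of large numbers and~\eqref{eq: error}, the average probability of $\mathcal B^c$ vanishes. By Lemma~\ref{lem: code}(iii), so does the average distance between the law of $(M^n,Z^n)$ and $Q_{MZ}\on$. For large $n$, fix a codebook for which this probability and this distance sum to at most $1/2$. Let $\mu(\mm,\zz)$ be the probability of $\mathcal B\cap\{M^n=\mm,Z^n=\zz\}$. Then
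\begin{equation}\label{eq: half}
\sum\nolimits_{\mm,\zz}\min\{\mu,Q_{MZ}\on\}\ge1/2.
\end{equation}

\subsubsection{The code on the true channel}
Now use this codebook with the true source and channel. In place of the true bin, the decoder uses an independent uniform index $J\in\llbracket1,N_J\rrbracket$, which we count as common randomness. Whatever the other variables are, $J$ is the true bin with probability $1/N_J$. By~\eqref{eq: lr1}, each outcome $(\mm,c,\ell_1,\ell_2,\yy,\zz)$ in $\mathcal B$ now has at least $2^{-n(a+\gamma)}$ times its previous probability. The measure $A$ in~\eqref{eq: sn} therefore satisfies
\begin{equation}\label{eq: A lower}
A\ge2^{-n(a+r+2\gamma)}\mu.
\end{equation}

\subsubsection{Reducing the rate of common randomness}
The pair $(C,J)$ is a string of fair bits. Keep the first $\lfloor nR_C\rfloor$ of them, or all of them if there are fewer. By~\eqref{eq: total cr}, the remaining bits take
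\[
N\le2\cdot2^{n([\rho-R_C]^++2\gamma)}
\]
values. Fixing them to a value $u$ gives an $(n,R_C,R_L)$ code with a measure $A_u$, and $A=\frac1N\sum_uA_u$. For nonnegative numbers, $\sum_u\min\{\alpha_u,\beta\}\ge\min\{\sum_u\alpha_u,\beta\}$. Consequently,
\begin{align*}
s_n^\star&\ge\frac1N\sum_u\sum_{\mm,\zz}\min\{A_u,\bar P_{MZ}\on\}\\
&\ge\sum_{\mm,\zz}\min\{A,\bar P_{MZ}\on/N\}\\
&\overset{(a)}{\ge}\tfrac12\,2^{-n(E+3\gamma)}\sum_{\mm,\zz}\min\{\mu,Q_{MZ}\on\}\\
&\overset{(b)}{\ge}\tfrac14\,2^{-n(E+3\gamma)}.
\end{align*}
Step $(a)$ uses~\eqref{eq: A lower}, the identity $E=\Phi(Q)$, and~\eqref{eq: lr2}, which holds wherever $\mu>0$. Step $(b)$ is~\eqref{eq: half}. Letting $\gamma\to0$ proves the claim.

\subsection{Achievability Proof of Theorem~\ref{th: max}}

Take a triple in the intersection. The admissible kernels with $|\mathcal W|=|\mathcal X|+2$ form a compact set that does not depend on $\pi$. By taking limits, \eqref{eq: region} can be met for every $\pi$ in the closed simplex. Moreover $H(\pi)\le\log K<I_{\max}$.

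Fix $\gamma>0$ and a small $\theta$, and apply the first two steps of Section~\ref{ssec: ach1} to each $\pi$. We obtain kernels and rates that satisfy~\eqref{eq: rates}, all with the same target $\bar P^\theta_{Z|M}$, the same $R_0=R_C+\gamma$, and $R_J=0$. Lemma~\ref{lem: code} gives a neighborhood of each $\pi$. Finitely many of these, $\mathcal N_1,\dots,\mathcal N_d$, cover the simplex.

Assign to each message a class $k$ such that its type lies in $\mathcal N_k$. Draw its words, and decide whether it is a candidate, with the parameters of class $k$. The local randomness consists of $\lfloor nR_L\rfloor$ fair bits, from which the encoder reads $(L_1,L_2)$ according to the class. The decoder looks for a unique candidate among all messages.

Lemma~\ref{lem: code}(i) holds for every $\yy$. It therefore bounds the number of false candidates from each class, whichever class was sent. As $d$ does not depend on $n$, there is a sequence $\zeta_n\to0$ such that the codebook averages of $e(\mm)$ and $v(\mm)$ are at most $\zeta_n$ for every $\mm$.

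The $N_0$ subcodebooks indexed by $c$ are independent, and replacing one of them changes $e(\mm)$ and $v(\mm)$ by at most $1/N_0$. By Lemma~\ref{lem: mcd}, the probability that one of these $2K^n$ quantities exceeds $\zeta_n+1/n$ is at most
\[
2K^n\exp(-2N_0/n^2).
\]
This vanishes, since $N_0\ge2^{n\gamma-1}$. Hence some sequence of codebooks has $\max_{\mm}e(\mm)\to0$ and $\max_{\mm}v(\mm)\to0$. Finally, let $\theta\to0$ and then $\gamma\to0$.

\section{Converse}\label{sec: conv}

All the converses follow from two lemmas. The first concerns the function $\Phi$.

\begin{lem}\label{lem: phi}
The minimum in~\eqref{eq: E} is attained, and $\Phi(Q)\ge E$ for every $Q$ with a finite $\mathcal W$ of any size. Moreover, $E=0$ if and only if $(\bar P_{Z|M},R_C,R_L)\in\Rs(\bar P_M)$.
\end{lem}

\begin{IEEEproof}
Write each divergence as a cross-entropy minus an entropy. This shows that $\Phi$ is lower semicontinuous, so the minimum is attained. It also shows that $\Phi(Q)$ depends only on $Q_{MXYZ}$ and on $H(Y|MW)$, $H(Z|MW)$, $H(Y|MWX)$ and $H(Z|MWX)$.

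For each $m$, the law $Q_{XYZ|M=m}$ and these four entropies given $M=m$ form an average over $w$ of points in dimension $|\mathcal X||\mathcal Y||\mathcal Z|+3$. By Carath\'eodory's theorem, we can reweight $Q_{W|M=m}$ onto $|\mathcal X||\mathcal Y||\mathcal Z|+4$ values without changing the average. These values can be relabeled separately for each $m$, because $W$ appears only together with $M$. Hence $\Phi(Q)\ge E$.

Next, $a=0$ means that $Q$ has the same $MWXY$ and $MWXZ$ marginals as $\bar P_MQ_{WX|M}\bar P_{YZ|X}$. In that case $b=0$ means that $Q_{WX|M}$ is admissible, and $I(WX;Z|M)=I(X;Z|M)$. The conditions $r=0$ and $\rho\le R_C$ are then exactly~\eqref{eq: region}. To reach $|\mathcal W|\le|\mathcal X|+2$, repeat the Carath\'eodory argument, preserving $Q_{X|M=m}$, $H(Y|W,M=m)$ and $H(Z|W,M=m)$.
\end{IEEEproof}

The second lemma is the main step. It conditions on success by means of one factor for $Y^n$ and one for $Z^n$. On a channel with conditionally independent outputs, such a change of measure keeps the outputs conditionally independent. This allows us to use the auxiliary variable of Csisz\'ar and K\"orner~\cite{ck} with no loss in the exponent.

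\begin{lem}\label{lem: main}
Fix an $(n,R_C,R_L)$ code, and let $V=(M^n,C,L)$. Let $P^\times$ be the law of $(V,Y^n,Z^n)$ when the code is used on the channel $\bar P_{Y|X}\bar P_{Z|X}$. Let $\omega$ be a function of $(V,Z^n)$ with values in $[0,1]$, and define the measure
\[
\nu\coloneqq P^\times\cdot\mathds1\{g_n(Y^n,C)=M^n\}\cdot\omega.
\]
If $\nu_{M^nZ^n}\le\bar P_{MZ}\on$ pointwise, then the total mass $\sigma$ of $\nu$ is at most $2^{-nE}$.
\end{lem}

\begin{IEEEproof}
Assume $\sigma>0$ and let $\tilde P=\nu/\sigma$. Since $\tilde P\le P^\times/\sigma$ and $\tilde P_{M^nZ^n}\le\bar P_{MZ}\on/\sigma$,
\begin{equation}\label{eq: two div}
\log\frac1\sigma\ge\max\big\{\KL(\tilde P\|P^\times),\KL(\tilde P_{M^nZ^n}\|\bar P_{MZ}\on)\big\}.
\end{equation}
In the rest of the proof, all variables are distributed according to $\tilde P$. Under this law, $X^n$ is a function of $V$, and $M^n$ is a function of $(Y^n,C)$. For fixed $V$, the measure $\nu$ is a function of $Y^n$ times a function of $Z^n$. We thus have the Markov chain
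\begin{equation}\label{eq: markov}
Y^n-V-Z^n.
\end{equation}
Let $S=(M^n,C)$ and $W_t=(S,Y^{t-1},Z_{t+1}^n)$. Let $T$ be uniform on $\llbracket1,n\rrbracket$ and independent of the other variables. Set $W=(W_T,T)$ and $(M,X,Y,Z)=(M_T,X_T,Y_T,Z_T)$, and let $Q$ be their joint law. Note that $M$ is a function of $W$. The quantities $a,b,r,\rho_1,\rho_2$ below refer to this $Q$.

\emph{Single-letter bounds.} By~\eqref{eq: markov},
\begin{align}
H(Y^n|V)&=\sum\nolimits_tH(Y_t|VY^{t-1}Z_{t+1}^n)\nonumber\\
&\le nH(Y|MWX),\label{eq: HY}\\
H(Z^n|V)&=\sum\nolimits_tH(Z_t|VY^{t-1}Z_{t+1}^n)\nonumber\\
&\le nH(Z|MWX).\label{eq: HZ}
\end{align}
The inequalities hold because $(W_t,X_t)$ is a function of the conditioning variables. A telescoping sum, which is a form of the Csisz\'ar sum identity, gives
\begin{align}
&H(Z^n|S)-H(Y^n|S)\nonumber\\
&\quad=\sum\nolimits_t\big[H(Y^{t-1}Z_t^n|S)-H(Y^tZ_{t+1}^n|S)\big]\nonumber\\
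&\quad=n\big[H(Z|MW)-H(Y|MW)\big].\label{eq: csiszar}
\end{align}

\emph{Rate of the message.} Decoding is always correct under $\tilde P$, so
\begin{equation}\label{eq: decode}
H(M^n|C)=I(M^n;Y^n|C)\le H(Y^n)-H(Y^n|S).
\end{equation}
We have $H(Y^n)\le nH(Y)$ and $H(Y^n|S)\ge\sum_tH(Y_t|W_t)=nH(Y|MW)$. The right side of~\eqref{eq: decode} is therefore at most $nI(MW;Y)$. Since also $H(M^n|C)\le nH(M)$,
\begin{equation}\label{eq: message}
H(M^n|C)\le n\big(H(M)-r\big).
\end{equation}

\emph{The first divergence.} By the chain rule and~\eqref{eq: markov},
\begin{align*}
\KL(\tilde P\|P^\times)&=\KL(\tilde P_V\|P^\times_V)\\
&\quad+n\EE[-\log\bar P_{Y|X}(Y|X)]-H(Y^n|V)\\
&\quad+n\EE[-\log\bar P_{Z|X}(Z|X)]-H(Z^n|V).
\end{align*}
Under $P^\times$, the message is i.i.d.\ and independent of $C$. The chain rule and~\eqref{eq: message} then give
\begin{align*}
\KL(\tilde P_V\|P_V^\times)&\ge\KL(\tilde P_{M^n|C}\|\bar P_M\on|\tilde P)\\
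&=n\EE[-\log\bar P_M(M)]-H(M^n|C)\\
&\ge n\big(\KL(Q_M\|\bar P_M)+r\big).
\end{align*}
Together with~\eqref{eq: HY} and~\eqref{eq: HZ}, this yields
\begin{equation}\label{eq: first}
\KL(\tilde P\|P^\times)\ge n(a+r).
\end{equation}

\emph{The second divergence.} We have
\[
\KL(\tilde P_{M^nZ^n}\|\bar P_{MZ}\on)=nb+nH(MZ)-H(M^nZ^n),
\]
and we bound $H(M^nZ^n)$ in three ways. First, it is at most $nH(MZ)$. Second,
\begin{align*}
H(M^nZ^n)&\le H(C)+H(M^n|C)+H(Z^n|S)\\
&\overset{(a)}{\le}nR_C+nH(Y)+H(Z^n|S)-H(Y^n|S)\\
&\overset{(b)}{=}n\big[R_C+I(MW;Y)+H(Z|MW)\big]\\
&=n\big[H(MZ)+R_C-\rho_1\big],
\end{align*}
where $(a)$ uses~\eqref{eq: decode} and the size of the alphabet of $C$, and $(b)$ is~\eqref{eq: csiszar}. Third,
\begin{align*}
H(M^nZ^n)&\le H(C)+H(L)+H(M^n|C)+H(Z^n|V)\\
&\overset{(c)}{\le}n\big[R_C+R_L+H(M)-r\\
&\qquad\quad+H(Z|MWX)\big]\\
&=n\big[H(MZ)+R_C-\rho_2\big],
\end{align*}
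where $(c)$ uses~\eqref{eq: message} and~\eqref{eq: HZ}. The three bounds give
\begin{equation}\label{eq: second}
\KL(\tilde P_{M^nZ^n}\|\bar P_{MZ}\on)\ge n\big(b+[\rho-R_C]^+\big).
\end{equation}
By~\eqref{eq: two div}, \eqref{eq: first}, \eqref{eq: second} and Lemma~\ref{lem: phi}, we conclude that $\log(1/\sigma)\ge n\Phi(Q)\ge nE$.
\end{IEEEproof}

\subsection{Converse Proof of Theorem~\ref{th: region}}\label{ssec: conv1}

\subsubsection{The case $\varepsilon+\delta<1$}
Fix a code, and let $A^\times$ and $s_n^\times$ be the quantities in~\eqref{eq: sn} under $P^\times$. Apply Lemma~\ref{lem: main} with $\omega=\min\{1,\bar P_{MZ}\on/A^\times\}$, evaluated at $(M^n,Z^n)$ and set to $1$ where $A^\times=0$. Then $\nu_{M^nZ^n}=\min\{A^\times,\bar P_{MZ}\on\}$, which has mass $s_n^\times$.

The errors $e_n$ and $v_n$ depend on the channel only through $\bar P_{Y|X}$ and $\bar P_{Z|X}$, so they are the same under $P^\times$. By~\eqref{eq: s vs ev}, for every channel,
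\begin{equation}\label{eq: esc}
1-e_n-v_n\le s_n^\times\le2^{-nE}.
\end{equation}
For an $(\varepsilon,\delta)$-achievable triple, the lower limit of the left side is at least $1-\varepsilon-\delta>0$. Hence $E=0$, and the triple lies in the closed set $\Rs(\bar P_M)$ by Lemma~\ref{lem: phi}.

\subsubsection{The case $\varepsilon+\delta\ge1$}
Consider a new channel with input $X'=(M',X)\in\mathcal M\times\mathcal X$. The decoder receives $M'$, and Eve receives the output of $\bar P_{Z|X}$. Given a code for the original channel, send $(M^n,X^n)$ over the new one. There are no decoding errors, and $v_n$ is unchanged.

An $(\varepsilon,\delta)$-achievable triple is therefore $(0,\delta)$-achievable for the new channel. As $\delta<1$, the first case gives an admissible kernel with $R_C+R_L\ge I(X';Z|M)=I(X;Z|M)$. Its marginal $P_{X|M}$ is admissible for the original channel, so the triple lies in the closed set $\mathcal R^\circ(\bar P_M)$.

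\subsection{Converse Proof of Theorem~\ref{th: exponent}}

Part (i) is contained in Lemma~\ref{lem: phi}. The first bound in (ii) is~\eqref{eq: esc}. So is the bound in (iii), since $s_n=s_n^\times$ for conditionally independent outputs.

It remains to bound $s_n$ for a general channel. Let $\kappa=\min\{1,\bar P_{MZ}\on/A\}$, with $\kappa=1$ where $A=0$. With probabilities and expectations taken under the true channel, define
\begin{gather*}
\omega=\PP\{\hat M^n=M^n\mid V,Z^n\}\,\kappa(M^n,Z^n),\\
\alpha=\PP\{\hat M^n=M^n\mid V\},\qquad\beta=\EE[\omega|V].
\end{gather*}
Then $\beta\le\alpha$. The $(M^n,Z^n)$ marginal of the measure $P_{VZ^n}\cdot\omega$ is $A\kappa=\min\{A,\bar P_{MZ}\on\}$, so $\EE\beta=s_n$. Since $P^\times_{VZ^n}=P_{VZ^n}$, this $\omega$ satisfies the hypothesis of Lemma~\ref{lem: main}. Under $P^\times$ the outputs are independent given $V$, so the mass of $\nu$ is $\EE[\alpha\beta]$. Therefore
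\[
2^{-nE}\ge\EE[\alpha\beta]\ge\EE[\beta^2]\ge s_n^2.
\]

\subsection{Converse Proof of Theorem~\ref{th: max}}

The quantities $e(\mm)$ and $v(\mm)$ do not depend on the law of the message. A sequence of codes that meets the tolerances for every message thus meets them on average under $\pi\on$, for every $\pi$. By Section~\ref{ssec: conv1}, the triple lies in $\Rs(\pi)$ for every $\pi$ of full support. The intersection of these sets is closed, so it contains $\mathcal R^{\max}_{\varepsilon,\delta}$.

\end{document}
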